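# The Description Length of Equilibria in Extensive-Form Games with Stochastic Action Sets and Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extensive-form game with stochastic action sets (EFGSAS), Nature decides which actions are available at each information set. Schwarz, Li, Sim and Ling showed that if these draws are independent and disclosed only on arrival, one weight per sequence describes an equilibrium to any accuracy. They asked what happens when players see availabilities $k$ decisions ahead. Keeping independence, we determine, up to factors polynomial in the game size, how many bits are needed to describe an $\epsilon$-Nash equilibrium of a two-player zero-sum EFGSAS. The decoder knows the base game but not the availability distribution.

Consider games with $n$ sequences per player and decision depth $d$, and let $\epsilon=n^{-\alpha}$ with $k,d,\alpha$ fixed. The worst-case length is $n^{O(1)}$ if $k=0$ or $k\ge d-2$. It is $n^{\sqrt{2\alpha}\pm O(1)}$ if $k=1$ and $d\ge4$, and $n^{2\alpha\pm O(1)}$ if $2\le k\le d-3$. Each $O(1)$ is an absolute constant. The lower bounds are unconditional, need only one player, and use distributions of large support. For every fixed $k\ge1$, they also rule out real-valued representations whose size and arithmetic decoding time are polynomial in $n$ and $\log(1/\epsilon)$.

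## 1 Introduction

Solving an extensive-form game is useful only if the resulting strategy can be stored and played. With perfect recall, one number per action suffices (Kuhn, 1953). This is less clear when actions are randomly unavailable. A driver who finds some exits closed at each junction needs a plan for every pattern of closures. A driver who also receives reports about the next few junctions needs a plan for every combination of reports.

Schwarz et al. (2026b) model such situations as extensive-form games with stochastic action sets (EFGSAS). In their *ex-interim* regime, a player learns the available actions at an information set upon reaching it. If availabilities are independent, they prove that every strategy can be approximately implemented by a vector with one weight per sequence of the base game. The player renormalizes these weights over the available actions. The length of the vector does not depend on the accuracy, and playing it requires no knowledge of the availability distribution.

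They also define the *$k$-ex-interim* regime, in which availabilities are disclosed $k$ decisions ahead. There, their bound on representation size is exponential in the number of information sets in the lookahead window. The first open direction in their paper is to find when compact representations exist in this regime.

**Our contributions.** We answer this question for every lookahead $k$ and decision depth $d$, assuming independent availabilities. We count the bits needed to describe an $\epsilon$-Nash equilibrium of a two-player zero-sum game with $n$ sequences per player, for a decoder that does not know the availability distribution. For fixed $k,d,\alpha$, accuracy $\epsilon=n^{-\alpha}$ and large $n$, Theorem 4.2 gives the following worst-case lengths.

| Lookahead | Bits |
|---|---|
| $k=0$ | $n^{O(1)}$ |
| $k=1$, with $d\ge4$ | $n^{\sqrt{2\alpha}\pm O(1)}$ |
| $2\le k\le d-3$ | $n^{2\alpha\pm O(1)}$ |
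| $k\ge d-2$, including full advance disclosure | $n^{O(1)}$ |

Thus a single step of lookahead destroys compactness. Two steps make it necessary to store about as much as $1/\epsilon^2$ raw samples. Compactness returns when the player sees almost the whole game. The obstruction persists in the real-arithmetic model used by Schwarz et al., even if the decoder can sample availabilities (Corollary 4.7).

The case $k=1$ is the most delicate. It leads to the problem of storing $S\mapsto\mathbb E\max_{a\in S}X_a$ for independent bounded random variables $X_a$. We give a quadrature rule and a hard instance for this problem that match up to polynomial factors, including the constant $\sqrt2$ in the exponent. Our upper bounds show that short descriptions exist; we do not study the time needed to find them.

## 2 Related Work

**Stochastic action sets.** Schwarz et al. (2026a) introduced the normal-form model. They obtained polynomial-bit approximate equilibria under independence, and a counting lower bound when the players' availabilities are correlated. The sequential compactness result is Theorem 4.13 of Schwarz et al. (2026b), whose Appendix C.8 defines lookahead. Our lower bounds also end with a counting argument, but all our instances satisfy independence.

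**Planning with lookahead.** Pla et al. (2026a) showed that exact planning in Markov decision processes is polynomial with one step of transition lookahead and NP-hard with two. Their reduction realizes an expected maximum through lookahead, as our constructions do. Pla et al. (2026b) gave an approximation scheme for fixed lookahead that stores a dictionary of samples. Our $\epsilon^{-2}$ upper bound adapts their argument and is included to show that our lower bound is tight.

**Sketching.** Expected maxima of independent variables are commonly approximated by discretizing each variable (Mehta et al., 2020; Segev and Singla, 2020; Vojnović and Wang, 2022). Rounding to a grid gives additive error $\epsilon$ with $O(n/\epsilon)$ numbers. For correlated Bernoulli variables and $\epsilon>n^{-1/2}$, the optimal size is $\Theta(n^2/\epsilon^2)$ bits (Liberty et al., 2016; Chierichetti et al., 2026).

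Li et al. (2020) proved $\tilde\Omega(\epsilon^{-2})$ lower bounds for subspace sketches using the Fourier spectrum of $|\langle x,s\rangle|$. We borrow this idea for $k\ge2$. The additional step is to produce that kernel from independent availabilities in a game tree.

**Sparse convex combinations.** Our quadrature rule uses the classical principle of Tchakaloff (1957). Matching moments on the cells of a partition also appears in Bourgain and Lindenstrauss (1988). Writing a marginal as a mixture of maximizers of linear objectives follows Cai et al. (2012).

## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and, throughout, $\ell=\ln(1/\epsilon)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Base games.** A base game is a finite extensive-form game with perfect recall and payoffs in $[-1,1]$. We fix a player and omit the player index where possible.

Each information set (*infoset*) $I$ has an action set $A_I$. The set $\Sigma$ of *sequences* consists of the pairs $(I,a)$ and the empty sequence $\varnothing$. Let $\sigma(I)$ be the parent sequence of $I$, and let $\mathrm{Ch}(I,a)=\{J:\sigma(J)=(I,a)\}$. Let $\tau(I)$ count the player's decisions before $I$. The infosets with $\tau(I)=t$ form *layer* $t$.

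A game has *size* at most $n$ and *depth* at most $d$ if every player has $|\Sigma|\le n$ and $\tau(I)\le d-1$ for all $I$.

**Stochastic action sets.** Nature draws a nonempty set $S_I\subseteq A_I$ at every infoset, and only actions in $S_I$ may be played there. We denote the joint distribution by $\rho$.

**Assumption 3.1.** The sets $S_I$ are independent across all infosets and players. Terminal payoffs do not depend on them.

Let $\mathcal L^k(I)$ consist of $I$ and the player's infosets below it in layers up to $\tau(I)+k$. Put $\mathcal L^{-1}(I)=\varnothing$. In the *$k$-ex-interim* regime, each player sees their own sets in layers $0,\dots,k-1$ before play. On reaching $I$, they see $S_J$ for all $J\in\mathcal L^k(I)$. Disclosures are private and are remembered.

**Strategies and marginals.** A pure strategy $\pi$ picks an action in $S_I$ as a function of $I$ and the sets disclosed so far. We define it for all possible sets, so that it does not refer to $\rho$. A strategy is a distribution over pure strategies or, equivalently, a behavioral strategy.

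For a profile $S=(S_I)_I$, let $\chi^\pi(S)\in\{0,1\}^\Sigma$ indicate the sequences along which $\pi$ takes every action. The *marginal* of $\pi$ is $\omega(\pi)=\mathbb E\chi^\pi(S)$. Marginals extend linearly to mixtures and form a polytope $\Omega$. By independence, player $i$'s expected payoff is

$$
U_i=\sum_{h\text{ terminal}}u_i(h)\,p_c(h)\prod_j\omega_j[\sigma_j(h)]. \tag{1}
$$

Here $p_c(h)$ is the product of chance probabilities on the path to $h$, and $\sigma_j(h)$ is player $j$'s last sequence on that path. A profile is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if no player gains more than $\epsilon$ by deviating.

## 4 Description Length of Equilibria in EFGSAS

This section states the main theorem and presents the games behind its lower bounds. Their proofs are in Appendix A. The upper bounds are the subject of Section 5.

**Definition 4.1 (Description length).** Fix a two-player base game, $k$ and $\epsilon$. An *$L$-bit representation* gives each player a *decoder*, which is a map from $\{0,1\}^L$ to strategies. For every $\rho$ satisfying Assumption 3.1, some pair of strings must decode to an $\epsilon$-NE of the $k$-ex-interim game.

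Let $L_{k,d}(n,\epsilon)$ be the least positive integer $L$ such that every two-player zero-sum base game of size at most $n$ and depth at most $d$ has an $L$-bit representation.

The decoders may depend arbitrarily on the base game, $k$ and $\epsilon$. They need not be efficient.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following hold for $n\ge2$ and $0<\epsilon\le1/C$.*

*(a) If $k=0$ or $k\ge d-2$, then $L_{k,d}(n,\epsilon)\le n^C\ell$.*

*(b) If $d\ge4$ and $n\ge C\ell$, then*

$$
n^{-C}\exp\sqrt{2\ell\ln\frac{n}{C\ell}}\ \le\ L_{1,d}(n,\epsilon)\ \le\ n^C\ell\,\exp\sqrt{2\ell\ln(6n)}.
$$

*(c) If $2\le k\le d-3$ and $n\ge C(k+\ell)$, then*

$$
\frac{n}{C(k+\ell)\,\ell^{11}\,\epsilon^2}\ \le\ L_{k,d}(n,\epsilon)\ \le\ \frac{n^C}{\epsilon^2}.
$$

Setting $\ell=\alpha\ln n$ gives the table in Section 1. Part (b) also gives

$$
\ln L_{1,d}(n,\epsilon)=(1+o(1))\sqrt{2\ln n\,\ln(1/\epsilon)}
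$$

whenever $d\ge4$, $\ell/\ln n\to\infty$ and $\ell=n^{o(1)}$.

### 4.1 Hard Families

In all our hard instances the opponent never moves, so an $\epsilon$-NE is an $\epsilon$-optimal strategy. We hide a long sign vector in the player's first decision.

A *test* is a possible first observation, meaning an infoset in layer 0 together with the sets disclosed by then. We require the available actions at a test to be $+1$ and $-1$. The *worth* of an action is the conditional expected payoff from taking it and continuing optimally.

**Definition 4.3 (Hard family).** An *$(N,\epsilon)$-hard family* consists of a one-player base game, $N$ distinct tests, a set $Z\subseteq\{\pm1\}^N$ with $|Z|\ge2^{0.9N}$, and distributions $(\rho_z)_{z\in Z}$ satisfying Assumption 3.1. There must be $\nu,\delta>0$ with $N\nu\delta\ge8\epsilon$ such that, under every $\rho_z$:

- each test occurs with probability $\nu$;
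- at test $t$, action $z_t$ is worth $\delta$ more than action $-z_t$.

The *sign pattern* of a strategy has entry $+1$ at test $t$ if the strategy plays $+1$ there with probability at least $1/2$, and entry $-1$ otherwise.

**Lemma 4.4.** *In an $(N,\epsilon)$-hard family, any collection of strategies that contains an $\epsilon$-optimal strategy for every $\rho_z$ has at least $2^{N/12}$ sign patterns. Hence any representation needs at least $N/12$ bits.*

Both constructions use *lotteries*. A lottery with prize $v$ and probability $p$ is an infoset with two terminal actions. One pays $0$ and is always available. The other pays $v$ and is available with probability $p$. Other actions are always available unless we specify otherwise.

### 4.2 One Step of Lookahead

Fix integers $m\ge8$ and $D\ge1$. Let $N=m^D$ and $q=1-1/N$.

A *dial* is an infoset with a terminal action $\bot$ paying $0$ and actions $t=0,\dots,\lfloor\log_2N\rfloor$. Action $t$ leads to a lottery with prize $1$ and probability $1-q^{2^t}$. Nature draws a *setting* $Y\in\{0,\dots,N\}$. It makes available $\bot$ and those $t$ for which the $t$-th binary digit of $Y$ is 1.

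A player at the dial sees its lotteries. One step earlier, they see only $Y$, so moving to the dial is worth

$$
v_Y=1-q^Y.
$$

A dial therefore realizes any distribution on $v_0,\dots,v_N$ using $O(\log N)$ sequences.

At the root of the game, actions $\pm1$ lead to infosets $J^\pm$. Each of these has an action $*$ and actions $(j,i)$ for $j\in[D]$ and $0\le i<m$. Every such action leads to its own dial. The available set at $J^\pm$ is

$$
\{*\}\cup\{(j,x_j^\pm):j\in[D]\},
$$

where $x^+$ and $x^-$ are independent and uniform in $\{0,\dots,m-1\}^D$. The tests are the $N$ observations with $x^+=x^-$.

**Proposition 4.5.** *For $k=1$, the distributions of the settings can be chosen to give an $(m^D,\epsilon)$-hard family for every $\epsilon\le m^{-(D+5)^2/2}$. The game has depth $4$ and size $O(D^2m\ln m)$.*

The idea is to let the distribution function of dial $(j,i)$ mark the arguments whose $j$-th base-$m$ digit is $i$. Monotonicity limits the height of this mark to about $m^{-j}$. A product of $D$ marks singles out one of $m^D$ arguments, with amplitude about $m^{-(1+2+\dots+D)}$.

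### 4.3 Two or More Steps of Lookahead

Fix $k\ge2$ and an even $m\ge6$. In this construction, let $M=2m$, $p=1/M$ and $q=1-p$. Define prizes by $v_0=0$ and $v_i=v_{i-1}+q^{2i}/M$ for $i\in[M]$.

For $e\in\{0,1\}$, a lottery of *type* $(i,e)$ has prize $v_{i-1+e}$ and probability $p$. Each $x\in\{\pm1\}^m$ selects the set of types

$$
\mathcal B(x)=\Big\{\big(i,\tfrac{1+x_i}2\big),\ \big(m+i,\tfrac{1-x_i}2\big):i\in[m]\Big\}.
$$

Take one independent lottery for each member of $\mathcal B(x)$ and one for each member of $\mathcal B(-s)$. Lemma A.1 shows that the expected best available payoff is exactly $g_0+\beta\langle x,s\rangle$, for constants $g_0$ and $\beta>0$.

Let $\mu=\mathbb E|s_1+\dots+s_m|$ for uniform $s$. The game has four main infosets.

| Infoset | Layer | Actions |
|---|---|---|
| $I_0$ | $0$ | $-1$ ends the game with payoff $g_0+\beta\mu/4$; $+1$ leads to $I_1$ |
| $I_1$ | $1$ | stop with payoff $g_0$, or continue to $J$ |
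| $J$ | $k$ | $*$ leads to $K$; each type leads to its own lottery of that type |
| $K$ | $k+1$ | $\bot$ ends the game with payoff $0$; each type leads to its own lottery of that type |

All lotteries lie in layer $k+2$. Infosets with a single action fill the gaps between layers.

Let $\mathcal X=\{x\in\{\pm1\}^m:x_1=1\}$. Nature sets $S_J=\{*\}\cup\mathcal B(x)$ for uniform $x\in\mathcal X$. The distribution at $K$ is specified by an even function $\phi:\{\pm1\}^m\to[-1,1]$:

$$
\Pr\big[S_K=\{\bot\}\cup\mathcal B(-s)\big]=2^{-m-1}(1+\phi(s)). \tag{2}
$$

With the remaining probability, $S_K=\{\bot\}$.

The player thus sees $x$ at $I_0$, sees $s$ at $I_1$, and sees all lotteries by the time they reach $J$. Finally, we let an observed chance move choose uniformly among $c$ copies of this game, each with its own $\phi$. A test consists of a copy and a point $x\in\mathcal X$.

**Proposition 4.6.** *The functions $\phi$ can be chosen to give a $(c\,2^{m-1},\epsilon)$-hard family for every $\epsilon\le2^{-14-m/2}m^{-11/2}$. The game has depth $k+3$ and size $O(c(k+m))$.*

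### 4.4 Real-Valued Representations

Schwarz et al. (2026b) count real coordinates rather than bits. The same families apply to that model.

An *arithmetic decoder* receives a vector $w\in\mathbb R^P$, the player's observations, and $T\ge0$ independent sample profiles from $\rho$ drawn before play. It outputs action probabilities after at most $t$ comparisons and operations $+,-,\times,\div$.

**Corollary 4.7.** *Fix $k\ge1$. For every sufficiently large $n$, there are a one-player base game of size at most $n$ and depth $k+3$, and an accuracy $\epsilon=2^{-O(n)}$, with the following property. Suppose that for every $\rho$ satisfying Assumption 3.1, some $w$ makes a given arithmetic decoder $\epsilon$-optimal. Then*

$$
(P+nT)\,t\ \ge\ \begin{cases}2^{\Omega(\sqrt n)}&\text{if }k=1,\\ 2^{\Omega(n)}&\text{if }k\ge2.\end{cases}
$$

For $k=0$, the theorem of Schwarz et al. gives $P\le n$, $T=0$ and $t=O(n)$ at every accuracy.

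## 5 Constructing Short Descriptions

We now match the lower bounds. Proofs for this section are in Appendix B.

### 5.1 Reduction to Continuation Values

Fix a player and a linear objective $\theta\in[-1,1]^\Sigma$ with $\theta[\varnothing]=0$. Let $\mathbb E_t$ average over the sets in layer $t$, keeping all other sets fixed. From the bottom of the tree upward, define

$$
Q_{I,a}=\theta[I,a]+\sum_{J\in\mathrm{Ch}(I,a)}\bar V_J,\qquad
V_I=\max_{a\in S_I}Q_{I,a},\qquad
\bar V_I=\mathbb E_{\tau(I)+k}V_I. \tag{3}
$$

These functions of the availability profile take values in $[-n,n]$. By induction, $V_I$ depends only on the sets in $\mathcal L^k(I)$. The *continuation value* $\bar V_I$ depends only on those in $\mathcal L^{k-1}(I)$.

We say that *$B$ bits suffice at accuracy $\eta$* if there is a map, not depending on $\rho$, with the following property. For every $\rho$ and $\theta$, it turns $\theta$ and some $B$-bit string into functions $\tilde V_J$, one for each $J$ with $\tau(J)\ge1$. Each $\tilde V_J$ depends only on the sets in $\mathcal L^{k-1}(J)$ and satisfies $|\tilde V_J-\bar V_J|\le\eta$ everywhere.

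**Lemma 5.1.** *Suppose $B$ bits suffice at accuracy $\eta\le1/2$. Then there is a decoder on $O(nB+n^2\log(1/\eta))$ bits such that, for every $\rho$, every $\omega\in\Omega$ is within $\ell_1$-distance $4n\eta$ of the marginal of a decoded strategy.*

**Proposition 5.2.** *Let $\eta\le1/2$. If $k=0$ or $k\ge d-2$, then $O(n\log(n/\eta))$ bits suffice at accuracy $\eta$. For every $k$, $O(n^6/\eta^2)$ bits suffice.*

### 5.2 A Quadrature Rule for One Step of Lookahead

For $k=1$, the variables $Q_{J,a}$ depend on disjoint collections of availability sets. Hence $\bar V_J$ is an expected maximum of independent variables over the observed set $S_J$.

For independent $X_a\in[0,1]$ with distribution functions $F_a$,

$$
\mathbb E\max_{a\in S}X_a=1-\int_0^1\prod_{a\in S}F_a(y)\,dy. \tag{4}
$$

The next theorem evaluates all these integrals with a single short rule.

**Theorem 5.3.** *Let $F_1,\dots,F_n:[0,1]\to[0,1]$ be nondecreasing step functions, let $b=6n$, and let $D\ge1$ be an integer. There are at most $2b^{D+1}$ points $y_r$ and nonnegative weights $w_r$ summing to one such that, for every $S\subseteq[n]$,*

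$$
\left|\int_0^1\prod_{a\in S}F_a(y)\,dy-\sum_rw_r\prod_{a\in S}F_a(y_r)\right|\le b^{-D(D-1)/2}.
$$

The rule matches high-degree moments on coarse partitions and low-degree moments on fine ones. Every unmatched term contains a factor of size at most $b^{-j}$ for each $j=1,\dots,D$. These are the scales used in Section 4.2, which explains why the two bounds meet.

**Corollary 5.4.** *Fix $\alpha>0$ and let $n$ be large. For $n$ independent, finitely supported variables in $[0,1]$, the worst-case number of bits needed to recover $\mathbb E\max_{a\in S}X_a$ within $n^{-\alpha}$ for all nonempty $S$ is $n^{\sqrt{2\alpha}\pm O(1)}$.*

## 6 Discussion and Future Work

Under independent availabilities, equilibria have descriptions polynomial in $n$ and $\log(1/\epsilon)$ exactly when $k=0$ or $k\ge d-2$. Between these extremes there are two distinct rates, one for a single step of lookahead and one for all longer windows.

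Two questions remain. First, our bounds differ by polynomial factors in $n$, and we do not determine the exact power. Second, our hard distributions have large support. Some incompressibility is unavoidable for a bit lower bound, since a short description of $\rho$ already specifies an equilibrium to an unrestricted decoder. It would be useful to know which structured availability models allow faster rates together with simple decoders.

## References

- J. Bourgain and J. Lindenstrauss (1988). Distribution of points on spheres and approximation by zonotopes. *Israel Journal of Mathematics* 64.
- Y. Cai, C. Daskalakis and S. M. Weinberg (2012). Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. *FOCS*.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani and A. Tomkins (2026). Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182.
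- P. W. Goldberg and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- H. W. Kuhn (1953). Extensive games and the problem of information. *Contributions to the Theory of Games II*.
- Y. Li, R. Wang and D. P. Woodruff (2020). Tight bounds for the subspace sketch problem with applications. *SODA*. arXiv:1904.05543.
- E. Liberty, M. Mitzenmacher, J. Thaler and J. Ullman (2016). Space lower bounds for itemset frequency sketches. *PODS*.
- A. Mehta, U. Nadav, A. Psomas and A. Rubinstein (2020). Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935.
- C. Pla, H. Richard, M. Abeille, N. Merlis and V. Perchet (2026a). On the hardness of reinforcement learning with transition look-ahead. *AISTATS*. arXiv:2510.19372.
- C. Pla, H. Richard, M. Abeille and V. Perchet (2026b). Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807.
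- N. Sauer (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13.
- T. Schwarz, J. Li, R. Sim and C. K. Ling (2026a). Computing equilibria in games with stochastic action sets. arXiv:2602.16234.
- T. Schwarz, J. Li, R. Sim and C. K. Ling (2026b). Equilibrium computation in extensive-form games with stochastic action sets. arXiv:2606.13093.
- D. Segev and S. Singla (2020). Efficient approximation schemes for stochastic probing and selection-stopping problems. arXiv:2007.13121.
- V. Tchakaloff (1957). Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques* 81.
- M. Vojnović and Y. Wang (2022). Sketching stochastic valuation functions. arXiv:2202.00190.

# Appendix

## A Omitted Proofs from Section 4

We use the standard bound $\sum_{j\le\gamma N}\binom Nj\le2^{H_2(\gamma)N}$ for $\gamma\le1/2$, where $H_2$ is binary entropy. We need the values $H_2(1/4)<0.812$ and $H_2(1/100)<0.081$.

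### A.1 Proof of Lemma 4.4

The player remembers the first observation, so optimal play can be chosen separately for each one. Conditional on any first observation, a strategy therefore loses a nonnegative amount relative to the optimum.

If its sign pattern differs from $z$ at test $t$, it plays $-z_t$ there with probability at least $1/2$. This contributes at least $\nu\delta/2$ to its total loss. An $\epsilon$-optimal strategy thus has at most $2\epsilon/(\nu\delta)\le N/4$ disagreements with $z$.

One sign pattern is within Hamming distance $N/4$ of at most $2^{0.812N}$ vectors. Covering $Z$ requires at least $2^{0.088N}\ge2^{N/12}$ patterns. ∎

### A.2 Proof of Proposition 4.5

The root, the infosets $J^\pm$, the dials and the lotteries occupy layers $0$ through $3$. There are $2(Dm+1)$ dials, each accounting for $O(D\ln m)$ sequences. This gives the depth and size.

**The distributions.** Identify $y\in\{0,\dots,N-1\}$ with its base-$m$ digits $(y_1,\dots,y_D)$, most significant first. We specify a setting by the values $\Pr[Y\le y]$ for $y<N$. Put

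$$
\kappa_j=\frac1{2m^j},\qquad
\Phi_j(y)=\frac12+\kappa_j\left\lfloor\frac{y}{m^{D-j}}\right\rfloor,\qquad
F_{j,i}(y)=\Phi_j(y)\big(1+\kappa_j\mathbf 1\{y_j=i\}\big).
$$

Both $\Phi_j$ and $F_{j,i}$ depend only on the first $j$ digits. Each time this prefix advances, $\Phi_j$ increases by $\kappa_j$. Moreover,

$$
\tfrac12\le\Phi_j\le F_{j,i}\le\Phi_j+\kappa_j\le1.
$$

So $F_{j,i}$ is nondecreasing with values in $[0,1]$. We use it for dial $(j,i)$ below both $J^+$ and $J^-$.

For the two dials labeled $*$, use

$$
F_*^-(y)=\frac{2y+1}{2N},\qquad F_*^+(y)=F_*^-(y)-\phi(y).
$$

Any $\phi$ with $\|\phi\|_\infty\le1/(2N)$ is valid, because then $F_*^+(y)\in[y/N,(y+1)/N]$.

**The worth of the root actions.** At $J^\pm$, the player sees the settings and picks the available dial with the largest one. At the root, they see only $x^+$ and $x^-$. At the test $x^+=x^-=x$, action $\pm1$ is therefore worth

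$$
v_N-\sum_{y=0}^{N-1}(v_{y+1}-v_y)\,F_*^\pm(y)\prod_{j=1}^DF_{j,x_j}(y).
$$

The advantage of $+1$ over $-1$ is $(G\Lambda\phi)(x)$, where

$$
G=\bigotimes_{j=1}^D\big(\mathbf 1\mathbf 1^\top+\kappa_j\,\mathrm{Id}_m\big),\qquad
\Lambda=\operatorname{diag}\Big((v_{y+1}-v_y)\prod_j\Phi_j(y)\Big).
$$

**Inversion.** Let $\|\cdot\|$ denote the largest absolute row sum. This norm is multiplicative under tensor products. We have

$$
\big(\mathbf 1\mathbf 1^\top+\kappa\,\mathrm{Id}_m\big)^{-1}=\frac1\kappa\Big(\mathrm{Id}_m-\frac{\mathbf 1\mathbf 1^\top}{m+\kappa}\Big),
$$

which has norm at most $2/\kappa$. Hence $\|G^{-1}\|\le4^Dm^{D(D+1)/2}$. Also $v_{y+1}-v_y=q^y/N\ge1/(4N)$, so $\|\Lambda^{-1}\|\le4N2^D$.

For any $z\in\{\pm1\}^N$, set

$$
\delta=8^{-(D+1)}N^{-2}m^{-D(D+1)/2},\qquad \phi=\delta\,\Lambda^{-1}G^{-1}z.
$$

Then $\|\phi\|_\infty\le1/(2N)$, and the advantage at test $x$ is exactly $\delta z_x$. Each test has probability $\nu=N^{-2}$. Since $m\ge8$,

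$$
\frac{N\nu\delta}8=8^{-(D+2)}m^{-3D-D(D+1)/2}\ge m^{-(D^2+9D+4)/2}\ge m^{-(D+5)^2/2}.
$$

Definition 4.3 holds with $Z=\{\pm1\}^N$. ∎

### A.3 Proof of Proposition 4.6

We first verify the claim about lotteries.

**Lemma A.1.** *For independent lotteries indexed by $\mathcal B(x)$ and $\mathcal B(-s)$, the expected best available payoff is $g(x,s)=g_0+\beta\langle x,s\rangle$, where $g_0\in[0,1]$ and $\beta\ge1/(256m^3)$.*

*Proof.* Write the two sets of types as $\{(i,\xi_i)\}_{i\in[M]}$ and $\{(i,\zeta_i)\}_{i\in[M]}$. For $y\in[v_{i-1},v_i)$, exactly $2(M-i)+\xi_i+\zeta_i$ of the lotteries have a prize above $y$. Integrating the tail probability gives

$$
g(x,s)=v_M-\sum_{i=1}^M\frac{q^{2i}}M\,q^{2(M-i)+\xi_i+\zeta_i}
=v_M-\frac{q^{2M}}M\sum_{i=1}^Mq^{\xi_i+\zeta_i}.
$$

For $i\in[m]$, the indices $i$ and $m+i$ together contribute $2q$ to the last sum if $x_i=s_i$. Otherwise they contribute $1+q^2=2q+p^2$.

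There are $(m-\langle x,s\rangle)/2$ disagreements, so $g$ has the stated form with $\beta=q^{2M}p^2/(2M)$. Since $q^M\ge1/4$, we get $\beta\ge1/(256m^3)$. Finally, $g_0$ is the average of $g(x,s)$ over $s$, and all prizes lie in $[0,1]$. ∎

Identify even functions on $\{\pm1\}^m$ with vectors indexed by $\mathcal X$. Define

$$
(H\phi)(x)=\mathbb E_s\big[|\langle x,s\rangle|\,\phi(s)\big]
$$

for uniform $s$. The next lemma follows the spectral approach of Li et al. (2020).

**Lemma A.2.** *Let $\lambda=2^{-m/2}/m^2$ and $\gamma=\lambda/\sqrt{2m}$. For at least half of all $z\in\{\pm1\}^{\mathcal X}$, there is an even $\phi$ with $\|\phi\|_\infty\le1$ and $H\phi=\gamma z$.*

*Proof.* The matrix $H$ is symmetric. The characters $u^\Gamma=\prod_{i\in\Gamma}u_i$ with $|\Gamma|$ even form an eigenbasis, with eigenvalues

$$
\lambda_\Gamma=\mathbb E_u\big[|u_1+\dots+u_m|\,u^\Gamma\big].
$$

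We claim that $|\lambda_\Gamma|\ge\lambda$. For the empty set, Jensen's inequality gives $\lambda_\varnothing\ge\mathbb E|u_1+u_2|=1$.

Otherwise write $|\Gamma|=2i+2$ and $m=2r+2$, and assume by symmetry that $1,2\in\Gamma$. The sum $t=u_3+\dots+u_m$ is even, so

$$
\mathbb E_{u_1,u_2}\big[u_1u_2\,|u_1+u_2+t|\big]=\frac{|t+2|-2|t|+|t-2|}4=\mathbf 1\{t=0\}.
$$

When $t=0$, we have $\prod_{j\ge3}(1+u_jw)=(1-w^2)^r$. Comparing coefficients of $w^{2i}$ and using symmetry gives

$$
|\lambda_\Gamma|=\Pr[t=0]\,\binom ri\Big/\binom{2r}{2i}.
$$

Zero is the most likely of the $2r+1$ values of $t$, so $\Pr[t=0]\ge1/(2r+1)$. By Vandermonde's identity and log-concavity,

$$
\binom{2r}{2i}=\sum_j\binom rj\binom r{2i-j}\le(r+1)\binom ri^2\le(r+1)2^r\binom ri.
$$

Thus $|\lambda_\Gamma|\ge2^{-r}/((r+1)(2r+1))\ge\lambda$, as claimed.

It follows that every row of $H^{-1}$ has Euclidean norm at most $1/\lambda$. Take $\phi=\gamma H^{-1}z$ with $z$ uniform. Hoeffding's inequality gives $\Pr[|\phi(s)|>1]\le2e^{-m}$ for each $s\in\mathcal X$. A union bound gives failure probability at most $(2/e)^m\le1/2$. ∎

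*Proof of Proposition 4.6.* The size and depth follow from the construction. Consider one copy.

At $J$, the player sees all layers up to $2k\ge k+2$ and collects the best available payoff. At $I_1$, they see $S_J$ and $S_K$ but no lottery. If $S_K=\{\bot\}\cup\mathcal B(-s)$, continuing is worth $g(x,s)$. If $S_K=\{\bot\}$, it is worth at most $g(x,-x)<g_0$, because removing lotteries cannot help.

Stopping pays $g_0$. By (2), action $+1$ at $I_0$ is therefore worth

$$
g_0+\frac\beta2\,\mathbb E_s\big[(1+\phi(s))\max\{\langle x,s\rangle,0\}\big]
=g_0+\frac{\beta\mu}4+\frac\beta4(H\phi)(x),
$$

where the equality uses that $\phi$ is even. Taking $\phi=0$ shows that the payoff assigned to action $-1$ lies in $[0,1]$.

With $\phi$ from Lemma A.2, the advantage of $+1$ over $-1$ is $\delta z_x$, where $\delta=\beta\gamma/4$. Choose $z$ separately in each copy. This gives $N=c\,2^{m-1}$ tests and $|Z|\ge2^{N-c}\ge2^{0.9N}$. Each test has probability $\nu=1/N$, and

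$$
\frac{N\nu\delta}8=\frac{\beta\gamma}{32}\ge2^{-14-m/2}m^{-11/2}.\qquad∎
$$

### A.4 Proof of the Lower Bounds in Theorem 4.2

Let $C_0\ge1$ be a valid constant in the size bounds of Propositions 4.5 and 4.6. Take $C$ sufficiently large.

**Part (b).** Set

$$
m=\left\lfloor\frac n{2C_0\ell}\right\rfloor,\qquad D=\left\lfloor\sqrt{2\ell/\ln m}\right\rfloor-5.
$$

Then $\max\{8,\,n/(C\ell)\}\le m\le n$.

If $D\ge1$, the game has size at most $C_0D^2m\ln m\le2C_0m\ell\le n$. Also $\epsilon\le m^{-(D+5)^2/2}$. Proposition 4.5 and Lemma 4.4 give

$$
L_{1,d}(n,\epsilon)\ge\frac{m^D}{12}\ge\frac{\exp\sqrt{2\ell\ln m}}{12\,m^6}.
$$

If $D\le0$, the same inequalities hold because $L_{1,d}\ge1$. The stated bound follows.

**Part (c).** Let $m$ be the largest even integer with $2^{-14-m/2}m^{-11/2}\ge\epsilon$. Then $6\le m\le3\ell$, and maximality gives

$$
2^m>2^{-30}\epsilon^{-2}(m+2)^{-11}.
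$$

Use $c=\lfloor n/(C_0(k+m))\rfloor\ge1$ copies. Proposition 4.6 and Lemma 4.4 give

$$
L_{k,d}(n,\epsilon)\ge\frac{c\,2^m}{24}=\Omega\Big(\frac n{(k+\ell)\,\ell^{11}\epsilon^2}\Big).\qquad∎
$$

### A.5 Proof of Corollary 4.7

For $k=1$, use Proposition 4.5 with $m=8$ and $D=\Theta(\sqrt n)$. For $k\ge2$, use Proposition 4.6 with $c=1$ and $m=\Theta(n)$. In both cases $\epsilon=2^{-O(n)}$. The number $N$ of tests is $2^{\Omega(\sqrt n)}$ and $2^{\Omega(n)}$, respectively.

The decoder's payoff is an average over its $T$ samples, so some fixed outcome of the samples is also $\epsilon$-optimal. Treat that outcome as $nT$ additional parameters. By Lemma 4.4, varying the $P+nT$ parameters produces at least $2^{N/12}$ sign patterns.

A family of VC dimension $v$ on $N$ points has at most $\sum_{j\le v}\binom Nj$ patterns (Sauer, 1972). Since $0.081<1/12$, our family has VC dimension greater than $N/100$.

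Goldberg and Jerrum (1995) proved that a class with $P'$ real parameters has VC dimension $O(P't')$ if its membership test uses at most $t'$ arithmetic operations and comparisons. Computing a sign adds one comparison to the decoder. Hence $(P+nT)t=\Omega(N)$. ∎

## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.1

**Greedy strategies are nearly optimal.** Let $\pi$ be a pure strategy and write $\chi=\chi^\pi(S)$. The entry $\chi[\sigma(I)]$ depends only on layers up to $\tau(I)+k-1$. By independence,

$$
\mathbb E\big[\chi[\sigma(I)]\,V_I\big]=\mathbb E\big[\chi[\sigma(I)]\,\bar V_I\big].
$$

Combine this with (3) and $\sum_a\chi[I,a]=\chi[\sigma(I)]$. All continuation values outside layer 0 cancel, leaving

$$
\mathbb E\sum_{I,a}\chi[I,a]\,(V_I-Q_{I,a})=\sum_{\tau(I)=0}\mathbb E\bar V_I-\langle\theta,\omega(\pi)\rangle. \tag{5}
$$

The left side is nonnegative, because $\chi[I,a]=1$ implies $a\in S_I$.

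Let $\pi_\theta$ choose an available action maximizing $\theta[I,a]+\sum_{J\in\mathrm{Ch}(I,a)}\tilde V_J$, with fixed tie-breaking. This uses only the sets in $\mathcal L^k(I)$, so it is a valid strategy. For the chosen action, $V_I-Q_{I,a}$ is at most $2\eta$ times the number of children of $I$. The left side of (5) is therefore at most $2n\eta$ for $\pi_\theta$. It follows that

$$
\langle\theta,\omega-\omega(\pi_\theta)\rangle\le2n\eta\qquad\text{for all }\omega\in\Omega. \tag{6}
$$

**Mixtures approximate every marginal.** Let $\mathcal K$ be the convex hull of the marginals $\omega(\pi_\theta)$ for objectives $\theta$ with entries in $\eta\mathbb Z$. Fix $\omega\in\Omega$. By the minimax theorem,

$$
\min_{\omega'\in\mathcal K}\|\omega-\omega'\|_1=\max_{\|\theta\|_\infty\le1}\ \min_{\omega'\in\mathcal K}\langle\theta,\omega-\omega'\rangle.
$$

The coordinate $\varnothing$ plays no role, since it equals one in every marginal. Round any $\theta$ toward zero to the grid and apply (6). Two marginals are at $\ell_1$-distance at most $n$, so the right side is at most $3n\eta$.

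The dimension of $\mathcal K$ is at most $n-1$. By Carathéodory's theorem, a closest point is a mixture of at most $n$ greedy strategies. Round all but one of the mixture weights down to multiples of $\eta/n$, and give the excess to the remaining strategy. This moves at most $\eta$ probability and changes the marginal by at most $n\eta$.

Each component is described by its weight, its objective and $B$ further bits. The total is $O(nB+n^2\log(1/\eta))$. ∎

### B.2 Proof of Proposition 5.2

**The case $k=0$.** Each $\bar V_J$ is a constant in $[-n,n]$. Store it to accuracy $\eta$.

**The case $k\ge\max\{1,d-2\}$.** If $\tau(J)+k\ge d$, the layer averaged in (3) is empty, so $\bar V_J=V_J$. This holds whenever $\tau(J)\ge2$. Consequently $\theta$ determines every $V_J$ with $\tau(J)\ge1$.

It remains to encode $\bar V_J$ when $\tau(J)=1$ and $k=d-2$. Here $V_J$ depends on the last layer only through the independent variables $V_K=\max_{a\in S_K}\theta[K,a]$ with $\tau(K)=d-1$. Each takes at most $|A_K|$ values, all known from $\theta$.

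Store each of their laws to total variation distance $\eta/(2n^2)$. This takes $O(n\log(n/\eta))$ bits altogether. The product law changes by at most $\eta/(2n)$ in total variation, so $\bar V_J$ changes by at most $\eta$.

**General $k$.** Draw $T$ independent availability profiles for the player. Let $\hat{\mathbb E}_t$ average over their layer-$t$ parts, keeping the other layers fixed.

For a fixed $J$ and a fixed profile, Hoeffding's inequality gives

$$
\Pr\Big[\big|\hat{\mathbb E}_{\tau(J)+k}V_J-\bar V_J\big|>\eta/n\Big]\le2\exp\Big(-\frac{T\eta^2}{2n^4}\Big).
$$

There are at most $n2^n$ such pairs. Hence some sample of size $T=O(n^5/\eta^2)$ has error at most $\eta/n$ for all of them. Store it using $nT$ bits.

Define $\tilde V_J$ by recursion (3) with $\hat{\mathbb E}$ in place of $\mathbb E$. It depends only on the sets in $\mathcal L^{k-1}(J)$. Its uniform error is at most $\eta/n$ plus the sum of the errors at the children of $J$. By induction, the error is at most $\eta/n$ times the number of infosets in the subtree of $J$, and hence at most $\eta$. ∎

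### B.3 Proof of Theorem 5.3

**Digit expansion.** Set $F_a^{(0)}=0$, $F_a^{(j)}=b^{-j}\lfloor b^jF_a\rfloor$ for $j\in[D]$, and $F_a^{(D+1)}=F_a$. For $0\le j\le D$, let

$$
\Delta_{a,j}=F_a^{(j+1)}-F_a^{(j)}\ge0.
$$

These functions sum to $F_a$, and $\sum_{j'\ge j}\Delta_{a,j'}\le b^{-j}$. If $j'<j\le D$, then $\Delta_{a,j'}$ is determined by $F_a^{(j)}$. Expanding the product gives

$$
\prod_{a\in S}F_a=\sum_{e\in\{0,\dots,D\}^S}\ \prod_{a\in S}\Delta_{a,e_a}. \tag{7}
$$

Call $e$ *deep* if, for every $j\in[D]$, at least $D+1-j$ of its entries are at least $j$. Otherwise call it *shallow*.

**Deep terms are small.** If $e$ is deep, we can choose distinct $a_D,\dots,a_1\in S$, in this order, with $e_{a_j}\ge j$. For a fixed tuple, the terms of (7) satisfying these inequalities sum to

$$
\prod_{j=1}^D\Big(\sum_{j'\ge j}\Delta_{a_j,j'}\Big)\prod_{a\in S\setminus\{a_1,\dots,a_D\}}F_a\ \le\ b^{-D(D+1)/2}.
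$$

There are at most $n^D\le b^D$ tuples, and all terms are nonnegative. So at every point, the deep terms sum to a value in $[0,b^{-D(D-1)/2}]$.

**Shallow terms lie in a small space.** For $j\in[D]$, the vector $(F_a^{(j)}(y))_{a\in[n]}$ is nondecreasing in each coordinate. Each coordinate increases at most $b^j$ times. The vector therefore has at most $nb^j+1\le2nb^j$ level sets, which we call *$j$-cells*.

Let $\mathcal P_j$ be the span of the functions

$$
\mathbf 1_{\mathcal C}\prod_{a\in\Gamma}\Delta_{a,e_a},
$$

where $\mathcal C$ is a $j$-cell, $\Gamma\subseteq[n]$ has at most $D-j$ elements, and each $e_a\in\{j,\dots,D\}$. The space $\mathcal P=\mathcal P_1+\dots+\mathcal P_D$ contains the constants and does not depend on $S$.

If $e$ is shallow, then for some $j$ at most $D-j$ of its entries are at least $j$. All other factors in its term are constant on $j$-cells. That term thus belongs to $\mathcal P_j$.

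Writing $r=D-j$, we have

$$
\dim\mathcal P_j\le2nb^{D-r}\sum_{s=0}^r\binom ns(r+1)^s\le2nb^{D-r}n^r\exp(r+1).
$$

Since $b=6n$, summing the geometric series over $r$ gives $\dim\mathcal P\le10nb^D\le2b^{D+1}$.

**The rule.** Choose a basis of $\mathcal P$ that includes the constant function. All basis functions are step functions. The vector of their integrals is therefore a convex combination of the vectors of their values at finitely many points.

By Carathéodory's theorem, at most $\dim\mathcal P$ points suffice. The resulting probability weights integrate every function in $\mathcal P$ exactly, and hence every shallow term. Both the integral and the weighted sum of the deep part lie in $[0,b^{-D(D-1)/2}]$. Their difference is at most the claimed bound. ∎

### B.4 Proof of the Upper Bounds in Theorem 4.2

In (1), the coefficient of any $\omega_j[\sigma]$ has absolute value at most one. Indeed, it is bounded by the probability of ending at a terminal history with $\sigma_j(h)=\sigma$ in the base game, when player $j$ takes every action along $\sigma$ and the opponent follows their marginal.

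Changing one marginal by $\xi$ in $\ell_1$ therefore changes each payoff by at most $\xi$. If both marginals are within $\epsilon/3$ of those of an exact equilibrium, the profile is an $\epsilon$-NE. So it suffices to apply Lemma 5.1 with $\eta=\epsilon/(12n)$. Proposition 5.2 then gives (a) and the upper bound in (c).

For (b), fix $J$ and rescale the independent, finitely supported variables $Q_{J,a}$ from $[-n,n]$ to $[0,1]$. Apply (4) and Theorem 5.3, padding with constant functions if $|A_J|<n$. Take

$$
D=\Big\lceil\sqrt{2\ell/\ln b}\Big\rceil+3.
$$

Then $D(D-1)/2\ge\ell/\ln b+3$. The quadrature error is at most $\epsilon/b^3\le\eta/(4n)$, and the number of points satisfies

$$
R\le2b^5\exp\sqrt{2\ell\ln b}.
$$

Store the numbers $w_r$ and $F_a(y_r)$ with $O(\log(nR/\eta))=O(\ell+\log n)$ bits each. This adds at most $\eta/(4n)$ to the error. After undoing the rescaling, we recover $\bar V_J$ within $\eta$.

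Summing over infosets and applying Lemma 5.1 gives $n^{O(1)}\ell\exp\sqrt{2\ell\ln(6n)}$ bits. ∎

### B.5 Proof of Corollary 5.4

The upper bound follows from (4), Theorem 5.3 and the rounding in Appendix B.4.

For the lower bound, choose $m$ and $D$ as in Appendix A.4 with $\epsilon=n^{-\alpha}$. The claim is trivial if $D\le0$. Otherwise, consider the $Dm+1\le n$ independent variables $v_Y$ of the dials below $J^+$.

For each test $x$, the expected maximum over the available dials differs from a known reference value by $\delta z_x$, where $\delta>\epsilon$. Estimates with error at most $\epsilon$ thus determine every entry of $z\in\{\pm1\}^{m^D}$. They require at least $m^D=n^{\sqrt{2\alpha}-O(1)}$ bits. ∎
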